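# Sharp Bounds on the Cost of Fusing Levels of Independent Ordinal Covariates in Monotone Treatment Rules

Claude

*Autonomous unpublished manuscript*

**SUMMARY.** To make a treatment rule easier to interpret, Xu et al. (2015) fuse adjacent levels of ordinal covariates. We determine how far this simplification can go. Suppose that the outcome is bounded and that the optimal rule is the sign of a sum of monotone scores of $s$ independent ordinal covariates. The numbers of levels, marginal distributions, coefficient sizes, and main effects are unrestricted. We show that the best rule with $K$ groups per covariate has worst-case regret of exact order $\min\{1,(\log s)/K\}$. If the groups must be fixed without knowledge of the scores, the exact order becomes $\min[1,\{\log(1+s/K)/K\}^{1/2}]$. This slower order is also the exact cost of the best possible grouping when the score may contain monotone interactions between disjoint pairs of covariates. The lower bounds hold in logistic models without main effects, at every sample size. An example shows that pairwise independence of the covariates is not enough for the upper bounds.

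**KEY WORDS:** Concentration function; Fused LASSO; Interpretability; Ordinal covariate; Regret; Subgroup.

## 1. Introduction

A subgroup is easier to act on when it is described by a few categories of each variable. Xu et al. (2015) pursued this aim for a mammography trial whose behavioral scales had many levels. They showed that the optimal treatment rule is linear in the coded covariates for a broad class of outcome models. They estimated it by outcome weighting, with a fused LASSO penalty (Tibshirani et al., 2005) to merge neighboring levels. Their theory concerns recovery of the minimizer of a surrogate risk. It does not say what patients lose when levels with different effects are merged, or how much of that loss a better method could avoid.

Level fusion has been studied extensively in regression (Bondell and Reich, 2009; Gertheiss and Tutz, 2010; Behdin et al., 2026), with guarantees mainly for coefficients that take few distinct values. The cost of grouping one variable is classical (Cox, 1957), and Misra, Goyal, and Varshney (2011) gave fine-resolution asymptotics for functions of a fixed number of variables. For $s$ independent variables with arbitrary distributions, the general bound known to us comes from equal-frequency grids. These reproduce a monotone rule with error $\epsilon$ using order $s/\epsilon$ groups per variable (Harms and Yoshida, 2022; Black, 2023).

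The closest results with logarithmic dependence concern hypothesis testing. Bhatt et al. (2021) and Pensia, Jog, and Loh (2024) showed that quantizing a likelihood ratio loses at most a logarithmic factor of information, and that this loss can occur. Their results compare divergences up to multiplicative factors. A treatment rule requires the simplified and original decisions to agree for almost every patient. This depends on the probability near the decision boundary, which may contain atoms and may vary over many scales.

In this article, we obtain matching upper and lower bounds for this problem. For additive monotone scores of independent covariates, order $(\log s)/\epsilon$ groups per covariate always suffice. For small $\epsilon$, this many are needed in the worst case. We also find the exact advantage of score-dependent fusion over the best prespecified categories, and show that the advantage disappears in the worst case under interactions between disjoint pairs. To our knowledge, these rates are new.

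Section 2 gives the framework and the main result. Section 3 treats prespecified groups and interactions. Section 4 presents the least favorable examples, and Section 5 concludes. The proofs of the theorems are in Section 6.

## 2. Subgroup Rules with Fused Levels

Consider a randomized trial with treatment $T\in\{-1,1\}$, outcome $Y\in[0,1]$, and covariates $X$. Larger outcomes are better. Put $\tau(x)=E(Y\mid T=1,X=x)-E(Y\mid T=-1,X=x)$ and $\operatorname{sign}(0)=1$. Under Proposition 1 of Xu et al. (2015), an optimal rule is $\mathcal D^*(x)=\operatorname{sign}\{S(x)\}$, where $S$ is linear in the coded covariates. This is the only feature of the outcome model that we use.

Suppose that $S$ involves $s\ge3$ ordinal covariates $X_1,\dots,X_s$, each with finitely many levels. With dummy coding and no products of covariates,

$$S(x)=\sum_{j=1}^s f_j(x_j),\tag{1}$$

where the intercept is absorbed into $f_1$. We use two conditions.

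**(C1)** $X_1,\dots,X_s$ are independent.

**(C2)** For each $j$, $S$ is either nondecreasing or nonincreasing in $x_j$.

Any other covariates may be dependent and may enter the main effects arbitrarily. The regret and the misassignment probability of a rule $\mathcal D$ are

$$\operatorname{reg}(\mathcal D)=E\big[|\tau(X)|\,I\{\mathcal D(X)\ne\mathcal D^*(X)\}\big],\qquad \operatorname{err}(\mathcal D)=P\{\mathcal D(X)\ne\mathcal D^*(X)\}.$$

The regret is the loss in expected outcome, and $\operatorname{reg}\le\operatorname{err}$. We bound err from above and reg from below, so each theorem applies to both.

A *grouping* partitions the levels of each $X_j$. A rule *uses* the grouping if it depends on $X_1,\dots,X_s$ only through their group labels. A grouping has *budget* $K$ if it has at most $sK$ groups in total. It is a *$K$-fusion* if every covariate has at most $K$ groups, each made of adjacent levels.

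A *fused version* of $\mathcal D^*$ is obtained by replacing each level with a fixed representative of its group. It is linear in the same dummy variables, with coefficients that are constant within groups.

Finally, a *logistic example* is a trial with binary $Y$ whose only covariates are $X_1,\dots,X_s$, independent and uniform on $\{1,\dots,M\}$, and in which

$$\operatorname{logit}P(Y=1\mid T,X)=T\,S(X).$$

Throughout, $K\ge1$ is an integer, and $c$ and $C$ are positive absolute constants that may change from line to line.

**THEOREM 1.** *Let $\varphi(s,K)=\min\{1,(\log s)/K\}$.*

*(a) Under (1), (C1), and (C2), there are a $K$-fusion and a corresponding fused version $\mathcal D$ of $\mathcal D^*$ with $\operatorname{err}(\mathcal D)\le C\varphi(s,K)$.*

*(b) There is a logistic example satisfying (1) and (C2) in which every rule $\mathcal D$ that uses any grouping of budget $K$ has $\operatorname{reg}(\mathcal D)\ge c\varphi(s,K)$.*

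Part (a) needs no margin, moment, or smoothness condition. It also covers nominal covariates with arbitrary scores when any levels may be merged, since the levels can be ordered by their scores.

Part (b) allows nonadjacent groups and arbitrary functions of the group labels. An additive fused LASSO fit with at most $s(K-1)$ jumps between adjacent levels uses a grouping of budget $K$. The lower bound therefore applies to every such fit, whatever the sample size, surrogate loss, or tuning parameters.

## 3. Prespecified Groups and Two-Way Interactions

A fused penalty lets the outcomes determine the cut points. To measure the value of this freedom, we compare it with categories fixed in advance. The most familiar choice can perform poorly.

**EXAMPLE 1.** Let the covariates be independent and uniform on $2sK$ levels, and divide each into $K$ equal groups of adjacent levels. Let $\mathcal D^*=1$ exactly when some covariate lies in its top fraction $a=1/\{2\max(s,K)\}$. This rule has a score satisfying (1) and (C2).

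Redraw each covariate within its group. The value of $\mathcal D^*$ changes with probability at least $s\,a(1-aK)(1-2a)^{s-1}\ge sa/6$, while a rule using the grouping does not change. Every such rule therefore has $\operatorname{err}\ge\min(1,s/K)/24$.

The best prespecified categories are much better. They use finer groups in both tails.

**THEOREM 2.** *Let*

$$\psi(s,K)=\min\left\{1,\sqrt{\frac{\log(1+s/K)}{K}}\right\}.$$

*(a) Under (C1), there is a $K$-fusion, depending only on $s$, $K$, and the marginal distributions, for which every $\mathcal D^*$ satisfying (1) and (C2) has a fused version with $\operatorname{err}\le C\psi(s,K)$.*

*(b) There is an $M$ with the following property. For every grouping of budget $K$ of $s$ covariates with $M$ levels, there is a logistic example satisfying (1) and (C2) in which every rule using that grouping has $\operatorname{reg}\ge c\psi(s,K)$.*

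Thus choosing the cut points from the scores reduces the worst-case regret by a factor of order $\psi/\varphi$. This factor is bounded when $K\le\log s$, and it has order $\sqrt s/\log s$ when $K\ge s$.

Xu et al. (2015) also include products of covariates in their rules. The score then has the form

$$S(x)=\sum_{j=1}^s f_j(x_j)+\sum_{\{j,k\}\in\mathcal E}f_{jk}(x_j,x_k),\tag{2}$$

where $\mathcal E$ is the edge set of a graph on $\{1,\dots,s\}$.

**THEOREM 3.** *(a) Assume (2), (C1), and (C2), and suppose that the graph can be properly colored with $\chi$ colors. For the $K$-fusion of Theorem 2(a), some fused version of $\mathcal D^*$ has $\operatorname{err}\le C\chi\,\psi(s,K)$.*

*(b) There is a logistic example satisfying (2) and (C2), with $\mathcal E$ consisting of disjoint pairs, in which every rule that uses any grouping of budget $K$ has $\operatorname{reg}\ge c\psi(s,K)$.*

Disjoint pairs can be colored with $\chi=2$. For this class, even complete knowledge of the score improves the worst case over prespecified categories by at most a constant factor.

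## 4. Least Favorable Examples

The lower bounds use scores whose variation is spread evenly over many tail scales, a device also used in the quantization work cited in Section 1. We describe the examples with continuous covariates and discretize them in Appendix D.

Let $d=\lfloor(s-1)/2\rfloor$, so that $d\ge s/4$. Let $U_0,U_1,\dots,U_d,V_1,\dots,V_d$ be independent and uniform on $(0,1]$. Any remaining covariate is independent of these and is not used. Choose an integer $L\ge1$ with $4^{L-1}\le d$, and put $\sigma=2\sqrt{dL}$. The score is

$$S=8\sigma(U_0-1/2)+\sum_{j=1}^d\xi_j.\tag{3}$$

**EXAMPLE 2 (additive score).** Take $\xi_j=g_1(U_j)-Eg_1(U_j)$, where

$$g_1(u)=\sum_{k=0}^{L-1}2^k(1-4^ku)_+.$$

The available groups must be shared among $L$ scales, which leads to an error of order $L/K$ when $K\ge L$.

**EXAMPLE 3 (disjoint interactions).** Take $\xi_j=g_2(U_j,V_j)-Eg_2(U_j,V_j)$, where

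$$g_2(u,v)=\sum_{k=0}^{L-1}2^kI(u\le4^{-k}v).$$

Here the useful cut points for $U_j$ move with $V_j$, so no single grouping can follow them.

The last example shows that (C1) cannot be replaced by a condition on the covariance matrix of the dummy variables of single covariates.

**EXAMPLE 4 (pairwise independence).** Let $M$ be even, let $X_1,X_2$ be independent and uniform on $\{0,\dots,M-1\}$, and let $X_3=(-1-X_1-X_2)\bmod M$. The three covariates are uniform and pairwise independent. The score

$$S=x_1+x_2+x_3-(M-1)+(-1)^{x_1}/4$$

satisfies (1) and (C2). On the plane $x_1+x_2+x_3=M-1$, pair each point having $x_1$ even and $x_3\ge1$ with $(x_1+1,x_2,x_3-1)$. This gives $M^2/4$ disjoint pairs with opposite optimal treatments, and each point has probability $M^{-2}$. A $K$-fusion separates at most $2KM$ of these pairs. Every rule using it therefore has $\operatorname{err}\ge1/4-2K/M$.

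## 5. Conclusion and Discussion

For monotone scores of independent covariates, the worst-case costs of using $K$ groups per covariate have the following orders, each truncated at one.

| Score | Best prespecified groups | Best score-dependent groups |
|---|---|---|
| Additive | $\sqrt{\log(1+s/K)/K}$ | $(\log s)/K$ |
| With interactions between disjoint pairs | $\sqrt{\log(1+s/K)/K}$ | $\sqrt{\log(1+s/K)/K}$ |

These results support fusion for additive rules, because the number of groups required grows only logarithmically with the number of predictive covariates. They also set its limit, since no fixed number of categories gives small regret for all $s$.

The upper bounds assert that good fused rules exist. We do not claim that the fused LASSO with a convex surrogate loss finds them. They remain valid, with an extra factor $\kappa$, when the joint probability mass function is at most $\kappa$ times a product mass function and the groups are built from that product law.

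The examples use order $sK$ levels per covariate. Their regret bounds use large coefficients, although their misassignment bounds hold under every positive rescaling of the score. We have not determined the sharp rates for a fixed number of levels, for effects that vanish smoothly at the boundary, or for unrestricted interaction graphs.

## 6. Supplementary Materials

### Appendix A. Preliminary Results

Assume (C1) and (C2). Write $X_j=F_j^{-1}(U_j)$, where $F_j$ is the distribution function of $X_j$ and the $U_j$ are independent and uniform on $(0,1]$. We regard $S$, its components, and $H=I(S\ge0)$ as functions of $U$.

For each coordinate, partition $(0,1]$ into intervals, called *cells*. To *redraw* a collection of cells, replace every $U_j$ lying in one of them by an independent uniform point of the same cell. The *cost* of the collection is the probability that $H$ changes. Costs have two elementary properties.

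**(P1)** The cost of a disjoint union of collections is at most the sum of their costs. Indeed, the collections can be redrawn successively, and each step preserves the law of $U$.

**(P2)** Given the other coordinates, $H$ is a step function of $U_j$ with one threshold $t_j$. Set $t_j=0$ if it is constant. Redrawing cells of coordinate $j$ alone can change $H$ only in the cell with $t_j$ in its interior. If $t_j$ divides this cell into lengths $a$ and $b$, the conditional cost is at most $2ab/(a+b)\le\min(a+b,2a)$.

Both properties persist under conditioning that leaves the coordinates independent and uniform within the cells being redrawn. Lengths are then read as conditional probabilities.

**LEMMA 1.** *Suppose that each coordinate has at most $k$ cells. There is a $(2k-1)$-fusion, determined by the cells and the marginal distributions, for which some fused version of $\mathcal D^*$ has err at most the cost of redrawing all cells.*

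*Proof.* For each interior cut point $a$ of coordinate $j$, make the level $F_j^{-1}(a)$ a group by itself. Make each maximal run of the remaining levels a group. This gives at most $2k-1$ groups. The preimage of a run is an interval containing no cut point, so it lies in one cell.

Let $G$ and $\Gamma$ be the vectors of group labels and cell labels. Given $G$, the coordinates are independent, and for each $j$ either $X_j$ or $\Gamma_j$ is determined. Hence $X$ and $\Gamma$ are conditionally independent given $G$, and

$$2E\operatorname{Var}(H\mid G)=2E\operatorname{Var}(H\mid G,\Gamma)\le2E\operatorname{Var}(H\mid\Gamma).$$

The right side is the cost of redrawing all cells.

Choose the group representatives independently from the conditional distributions of the groups, and arbitrarily for groups of probability zero. Given $G$, the vector of representatives of $X$ is an independent copy of $(X_1,\dots,X_s)$. The average err of the resulting fused version thus equals the left side, and some choice does at least as well. ∎

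The next lemma is a weighted form of the standard influence bound for monotone functions (O'Donnell, 2014, Chapter 2).

**LEMMA 2.** *Let $\omega$ be absolutely continuous on $[0,1]$, with $\omega(0)=\omega(1)=0$ and $\omega'\in L_2$. For any $N$ coordinates, $\sum_jE\omega(t_j)\le\sqrt N\,\|\omega'\|_2$.*

*Proof.* Integration over $U_j$ gives $E\omega(t_j)=\pm E\{H\omega'(U_j)\}$, with a sign depending only on the direction of monotonicity in coordinate $j$. The variables $\omega'(U_j)$ are independent and centered. Sum over $j$ and apply the Cauchy–Schwarz inequality. ∎

Let $Q(\zeta,\lambda)=\sup_xP(x\le\zeta\le x+\lambda)$. Every interval of length $\ell$ has probability at most $(1+\ell/\lambda)Q(\zeta,\lambda)$, and adding an independent variable does not increase $Q$.

Let $\zeta_j$ be independent and $\lambda_j>0$. The Kolmogorov–Rogozin inequality (Rogozin, 1961) states that, for $\lambda\ge\max_j\lambda_j$,

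$$Q\Big(\sum_j\zeta_j,\lambda\Big)\le C\lambda\Big[\sum_j\lambda_j^2\{1-Q(\zeta_j,\lambda_j)\}\Big]^{-1/2}.\tag{A1}$$

We also use

$$Q\Big(\sum_j\zeta_j,\lambda\Big)\le5\max_jQ(\zeta_j,\lambda_j)\qquad\text{for }\lambda^2=\sum_j\lambda_j^2.\tag{A2}$$

This follows from Rudelson and Vershynin (2015, Theorem 1.2): if independent variables have densities at most $q$, any linear combination with coefficient vector of unit Euclidean norm has density at most $\sqrt2q$. Apply it to $\zeta_j/\lambda_j+W_j$ with coefficients $\lambda_j/\lambda$, where the $W_j$ are independent and uniform on $[-1/2,1/2]$, and $q=\max_jQ(\zeta_j,\lambda_j)$. The added noise has variance $1/12$, so it lies in $[-1,1]$ with probability at least $11/12$. The left side of (A2) is therefore at most $(12/11)3\sqrt2q\le5q$.

### Appendix B. Proof of Theorem 1(a)

We use adaptive bisection, in the spirit of Birman and Solomjak (1967). The intervals that are refined will supply the anticoncentration needed to merge the others.

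*Step 1: Construction.* Fix an integer $m\ge1$, and put $L=\lceil\log_2s\rceil$. For coordinate $j$, begin stage 1 with $2m$ equal intervals. At stage $t$ there are $2m$ intervals of length $2^{-t}/m$. Rank them by the oscillation $\sup f_j-\inf f_j$, breaking ties arbitrarily.

The $m$ intervals of smallest oscillation become cells. Denote their union by $A_{j,t}$ and their largest oscillation by $\theta_{j,t}$. Call the other $m$ intervals *survivors*, and halve them to form the intervals of stage $t+1$. At stage $L+1$, define $A_{j,L+1}$ in the same way, but make all $2m$ intervals cells and stop.

Each coordinate has $m(L+2)$ cells, and $A_{j,t}$ has measure $2^{-t}$. By (P1) and (P2), the cells of stage $L+1$ have total cost at most $s2^{-L-1}/m\le1/(2m)$.

*Step 2: Anticoncentration at the next stage.* Suppose $t\le L$ and $\theta_{j,t}>0$. The preimage under $f_j$ of an interval of length $\theta_{j,t}/2$ is an interval. It contains no whole survivor of stage $t$, since each survivor has oscillation at least $\theta_{j,t}$. It therefore meets at most two survivors. The set $A_{j,t+1}$ lies within the survivors, so conditionally on $U_j\in A_{j,t+1}$,

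$$Q\{f_j(U_j),\theta_{j,t}/2\}\le\frac{2\cdot2^{-t}/m}{2^{-t-1}}=\frac4m.\tag{A3}$$

*Step 3: Conditioning.* By (P1), it suffices to treat the odd and even stages $t\le L$ separately. Fix one parity. For each $j$, the *windows* $A_{j,t}\cup A_{j,t+1}$ with $t$ of this parity are disjoint. Condition on the window containing $U_j$, or on the value of $U_j$ if it lies in none.

Let $N$ coordinates lie in windows. Call such a coordinate *moving* if it lies in $A_{j,t}$, and *still* if it lies in $A_{j,t+1}$. Only moving coordinates are redrawn. The labels are independent, and each is still with probability $1/3$. Write $\theta_j$ for the relevant $\theta_{j,t}$, and renumber so that $\theta_1\ge\dots\ge\theta_N$. This order depends only on the windows.

Let $N_k$ count the still coordinates among the first $k$. Let $J$ be the largest $k\le N$ with $N_k<k/6$, or zero if there is none. Hoeffding's inequality gives

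$$EJ\le\sum_{k\ge1}ke^{-k/18}\le C.$$

Also, $(k-J)_+\le6N_k$ for every $k$. Multiply this by $\theta_k^2-\theta_{k+1}^2$, with $\theta_{N+1}=0$, and sum to obtain

$$\sum_{j>J}\theta_j^2\le6b^2,\qquad b^2=\sum_{j\text{ still}}\theta_j^2.\tag{A4}$$

*Step 4: The cost.* Condition also on the labels. The coordinates remain independent, and each moving coordinate is uniform on $m$ cells of equal length. By (P1) and (P2), the moving coordinates with $j\le J$ cost at most $J/m$.

Now redraw only the moving coordinates with $j>J$, and let $R$ be the change in $S$. Its summands are independent, symmetric, and bounded by $\theta_j$ in absolute value. Hence $ER^2\le6b^2$ by (A4). If $b=0$, the cost is zero.

If $b>0$, let $S_0$ be the sum of the scores of the still coordinates. By (A2) and (A3), $Q(S_0,b/2)\le20/m$. The variable $S_0$ is independent of all moving coordinates and their redrawn values. Given these, $H$ changes only if $S_0$ lies in a specified interval of length $|R|$. The cost is thus at most

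$$\frac{20}{m}E\left(1+\frac{2|R|}{b}\right)\le\frac Cm.$$

After averaging over the conditioning and adding all contributions, the cost of redrawing all cells is at most $C/m$.

Take $m=\lfloor K/(2L+4)\rfloor$ and apply Lemma 1. If this integer is zero, then $\varphi(s,K)\ge c$ and one group per covariate suffices. ∎

### Appendix C. Proofs of Theorems 2(a) and 3(a)

*Step 1: Construction.* Fix integers $m\ge1$ and $L\ge0$, and put $u_0=2^{-L-1}$. Cut the *end block* $(0,u_0]$ at the points $u_0(i/m)^3$. For $k=1,\dots,L$, cut the block $B_k=2^{-k}(1/2,1]$ into $m$ equal cells. Reflect these cuts about $1/2$. This gives $2m(L+1)$ cells, which do not depend on $S$.

We show that, for every additive monotone score of at most $s$ coordinates, redrawing all cells costs at most

$$C\left\{\frac{\sqrt{s2^{-L}}}{m}+\frac{I(L\ge1)}{\sqrt m}\right\}.\tag{A5}$$

The second term parallels the noise sensitivity bound of Peres (2004). By (P1) and reflection, it suffices to treat the cells in $(0,1/2]$.

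*Step 2: The end block.* Define $\omega(t)=u_0^{1/3}t^{2/3}$ for $t\le u_0$, and $\omega(t)=(2u_0-t)_+$ otherwise. Then $\omega(0)=\omega(1)=0$ and $\|\omega'\|_2^2=7u_0/3$.

If $t_j$ lies in the $i$th cell with $i\ge2$, that cell has length at most $3u_0i^2/m^3\le12\omega(t_j)/m$. If $t_j$ lies in the first cell, (P2) gives the bound $2t_j\le2\omega(t_j)/m$. By (P1), (P2), and Lemma 2, the end blocks cost at most $C\sqrt{su_0}/m$.

*Step 3: The other blocks.* Enlarge $B_k$ to the window $2^{-k}(1/4,5/4]$. Windows whose indices are congruent modulo 3 are disjoint, and by (P1) we may treat one residue class at a time. Condition on the window containing each coordinate, or on its value if it lies in none, and rescale each window to $(0,1]$.

The coordinates in windows are now independent and uniform. The cells to be redrawn divide $(1/4,3/4]$ into $m$ equal parts. Put $w_j=|f_j(3/4)-f_j(1/4)|$ on this scale.

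By (P1), (P2), and Lemma 2 with $\omega(t)=\min(t,1-t)$, any set of at most $m$ coordinates costs at most $2/\sqrt m$. Coordinates with $w_j=0$ cost nothing, so we may suppose that more than $m$ of the $w_j$ are positive. By continuity, choose $r>0$ with

$$\sum_j\min(w_j/r,1)^2=m.$$

At most $m$ coordinates have $w_j>r$, and they cost at most $2/\sqrt m$.

Redraw only the coordinates with $w_j\le r$, and let $R$ be the change in $S$. The oscillations of $f_j$ over the cells sum to at most $w_j$, and each cell has probability $1/(2m)$. Hence

$$ER^2\le\sum_{j:\,w_j\le r}\frac{w_j^2}{2m}\le\frac{r^2}2.$$

Let $Z=\sum_j\min(w_j/r,1)^2I\{U_j\notin(1/4,3/4]\}$. Then $EZ=m/2$ and $\operatorname{Var}Z\le m/4$. Chebyshev's inequality gives $P(Z<m/4)\le4/m$, so $E(1+Z)^{-1}\le8/m$.

Condition on which coordinates lie in $(1/4,3/4]$, and on their original and redrawn values. This determines $R$ and $Z$. Each remaining coordinate lies on either side of the middle interval with probability $1/2$. If $w_j>0$, its score therefore has $Q\{f_j(U_j),\lambda_j\}\le1/2$ for $\lambda_j=\min(w_j,r)/2$. By (A1) and the trivial bound $Q\le1$, the sum $S_0$ of these scores satisfies $Q(S_0,r)\le C(1+Z)^{-1/2}$.

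A change in $H$ requires $S_0$ to lie in a specified interval of length $|R|$. By the Cauchy–Schwarz inequality, the cost is at most

$$CE\{(1+|R|/r)(1+Z)^{-1/2}\}\le C/\sqrt m.$$

This proves (A5).

*Step 4: Choice of parameters.* If $s\le K$, take $L=0$. Otherwise, take $L=2\ell$ with $\ell=\lceil\log_2(s/K)\rceil$. Put $m=\lfloor K/(4L+4)\rfloor$. If $m=0$, then $\psi(s,K)\ge c$ and one group per covariate suffices.

Suppose $m\ge1$. For $s\le K$, (A5) is at most $C\sqrt s/K$. For $s>K$, it is at most

$$C(\ell2^{-\ell/2}+\sqrt\ell)/\sqrt K.$$

Both bounds are at most $C\sqrt{\log(1+s/K)/K}$. Lemma 1 proves Theorem 2(a).

*Step 5: Interactions.* Under (2), fix the coordinates outside one color class. No edge joins two coordinates in the class, so the score is additive and monotone in them. Bound (A5) applies conditionally, because the cells do not depend on the score. Summing over the $\chi$ classes by (P1) and applying Lemma 1 proves Theorem 3(a). ∎

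### Appendix D. Proofs of the Lower Bounds

Consider (3) with either Example 2 or Example 3. Both $g_1$ and $g_2$ lie between zero and $\sum_{k<L}2^kI(u\le4^{-k})$. This sum is less than $2^L\le\sigma$, and its square is at most $4\sum_{k<L}4^kI(u\le4^{-k})$. Thus

$$|\xi_j|\le\sigma,\qquad\sum_j\operatorname{Var}(\xi_j)\le\sigma^2.$$

Fix a measurable grouping of budget $K$. We allow the rule $\mathcal D$ to observe the group labels of $U_1,\dots,U_d$ and the exact values of all other variables. For $j\ge1$, redraw $U_j$ from its conditional distribution given its group, obtaining $U_j'$. Let $\xi_j'$ be the resulting score, with $V_j$ unchanged, and put $\Delta_j=\xi_j-\xi_j'$.

**LEMMA 3.** *If $0<r\le\sigma$, $0<\nu\le1$, and $\sum_jE\min(\Delta_j^2/r^2,1)\ge\nu$, then $\operatorname{err}(\mathcal D)\ge c\nu r/\sigma$.*

*Proof.* The redraw preserves the covariate distribution and the value of $\mathcal D$. Hence $2\operatorname{err}(\mathcal D)$ is at least the probability that $\mathcal D^*$ changes.

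Put $\bar\xi_j=(\xi_j+\xi_j')/2$, $R=\sum_j\Delta_j$, and $A=\{|\sum_j\bar\xi_j|\le3\sigma\}$. The first term of (3) is uniform on an interval of length $8\sigma$ centered at zero. Integrating over it gives

$$2\operatorname{err}(\mathcal D)\ge E\{\min(|R|,r)I_A\}/(8\sigma).\tag{A6}$$

Choose $\alpha\in(0,1]$ so that $z_j=\alpha\min(\Delta_j^2/r^2,1)$ and $Z=\sum_jz_j$ satisfy $EZ=\nu$. Given all $\bar\xi_j$ and $|\Delta_j|$, the signs of the nonzero $\Delta_j$ are independent and symmetric. The Paley–Zygmund inequality shows that $R^2\ge\frac14\sum_j\Delta_j^2$ with conditional probability at least $3/16$. The expectation in (A6) is therefore at least

$$\tfrac{3}{32}\,r\,E\{\min(\sqrt Z,1)I_A\}.$$

The sum $\sum_{i\ne j}\bar\xi_i$ is independent of $z_j$, and it lies in $[-2\sigma,2\sigma]$ with probability at least $3/4$. Since $|\bar\xi_j|\le\sigma$, we have $E(ZI_A)\ge3\nu/4$. Also, $EZ^2\le\nu+\nu^2\le2\nu$. Using $\min(\sqrt z,1)\ge z/2-z^2/8$ for $z\ge0$, we obtain

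$$E\{\min(\sqrt Z,1)I_A\}\ge3\nu/8-\nu/4=\nu/8.\qquad∎$$

*Step 1: Many scales are coarsely grouped.* Put $K_0=8K$ and $m=\lceil K_0/L\rceil$. Since $d\ge s/4$, at least $d/2$ of $U_1,\dots,U_d$ have at most $K_0$ groups. Fix such a coordinate $j$, and choose a conditional median for each of its groups of positive probability.

Let $I_k=(4^{-k-1},4^{-k}]$ for $0\le k<L$. At least $L/2$ of these intervals contain at most $2m$ medians. For each such $k$, put $\eta_k=4^{-k}/(16m)$. The points of $I_k$ at distance at least $\eta_k$ from all medians and from both endpoints have measure at least

$$|I_k|-2(2m+1)\eta_k\ge\tfrac38\,4^{-k}.$$

Given $U_j$, the median of its group lies between $U_j$ and $U_j'$ with probability at least $1/2$. Consequently there is an event $E_{jk}\subset\{U_j\in I_k\}$, determined by $(U_j,U_j')$, with

$$P(E_{jk})\ge\tfrac3{16}\,4^{-k},\tag{A7}$$

on which the interval between $U_j$ and $U_j'$ contains a subinterval of $I_k$ of length $\eta_k$. For fixed $j$, these events are disjoint. There are at least $dL/4$ such pairs $(j,k)$.

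*Step 2: Example 2.* Let $L$ be the largest integer with $4^{L-1}\le d$, so that $L\ge c\log s$. The slope of $g_1$ on $I_k$ has magnitude at least $8^k$. Thus $|\Delta_j|\ge2^k/(16m)$ on $E_{jk}$.

Take $r=\sqrt{dL}/m$, which lies between $2^k/(16m)$ and $\sigma$ for every $k<L$. By (A7),

$$\sum_jE\min(\Delta_j^2/r^2,1)\ge\frac{c\,dL}{m^2r^2}=c.$$

Lemma 3 gives $\operatorname{err}(\mathcal D)\ge c/m\ge c\varphi(s,K)$.

*Step 3: Example 3.* Let $L$ be the largest integer with $4^{L-1}\le\max(1,d/K_0)$. On $E_{jk}$, the point $4^{-k}V_j$ falls strictly between $U_j$ and $U_j'$ with conditional probability at least $1/(16m)$. When it does, $|\Delta_j|\ge2^k$, since all terms of $g_2$ change in the same direction. For any $r\ge2^{L-1}$, (A7) gives

$$\sum_jE\min(\Delta_j^2/r^2,1)\ge\frac{c\,dL}{mr^2}.$$

If $d\le K_0$, then $L=1$ and $m=K_0$. Lemma 3 with $r=1$ gives $\operatorname{err}(\mathcal D)\ge c\sqrt d/K_0\ge c\psi(s,K)$.

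If $d>K_0$, take $r=\sqrt{dL/m}$. Since $m\le K_0$, we have $2^{L-1}\le r\le\sigma$. Lemma 3 gives $\operatorname{err}(\mathcal D)\ge c/\sqrt m$. This is at least $c\psi(s,K)$, because $s/K<32\cdot4^L$.

*Step 4: Prespecified groups.* Fix a grouping of budget $K$, and regard $V=(V_1,\dots,V_d)$ in Example 3 as an external random parameter. For each value $v$, the score (3) is additive and monotone in $U_0,\dots,U_d$. Let $e(v)$ be the smallest err among the finitely many rules that use the grouping.

Selecting a minimizer for each $v$ gives a rule that observes $V$ and the group labels. Step 3 applies to this rule, so $Ee(V)\ge c\psi(s,K)$. Some value $v$ therefore has $e(v)\ge c\psi(s,K)$.

*Step 5: Finite levels and logistic outcomes.* In each construction, replace every uniform covariate $U$ by the level $\lceil MU\rceil$, and evaluate the score at $\lceil MU\rceil/M$. This preserves (C2) and the form (1) or (2). By monotonicity, rounding one coordinate changes the optimal rule with probability at most $1/M$. Rounding all coordinates changes it with probability at most $s/M$.

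Every grouping of the levels is also a grouping of the continuous covariates. Since $\varphi,\psi\ge1/K$, the bounds of Steps 2–4 persist with smaller constants when $M$ is a sufficiently large absolute multiple of $sK$.

Finally, add a small positive constant to the score so that it has no zeros on the finite covariate space and its sign is unchanged. Multiply it by a positive constant large enough that the logistic example has $|\tau(x)|=\tanh\{|S(x)|/2\}\ge1/2$ everywhere. Then $\operatorname{reg}\ge\operatorname{err}/2$. Steps 2, 4, and 3 now prove Theorems 1(b), 2(b), and 3(b), respectively. ∎

## REFERENCES

Behdin, K., Benbaki, R., Radchenko, P., and Mazumder, R. (2026). Modeling with categorical features via exact fusion and sparsity regularisation. arXiv:2603.25854.

Bhatt, A., Nazer, B., Ordentlich, O., and Polyanskiy, Y. (2021). Information-distilling quantizers. *IEEE Transactions on Information Theory* **67**, 2472–2487.

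Birman, M. Š. and Solomjak, M. Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. *Mathematics of the USSR-Sbornik* **2**, 295–317.

Black, H. (2023). Nearly optimal bounds for sample-based testing and learning of $k$-monotone functions. arXiv:2310.12375.

Bondell, H. D. and Reich, B. J. (2009). Simultaneous factor selection and collapsing levels in ANOVA. *Biometrics* **65**, 169–177.

Cox, D. R. (1957). Note on grouping. *Journal of the American Statistical Association* **52**, 543–547.

Gertheiss, J. and Tutz, G. (2010). Sparse modeling of categorial explanatory variables. *Annals of Applied Statistics* **4**, 2150–2180.

Harms, N. and Yoshida, Y. (2022). Downsampling for testing and learning in product distributions. *Proceedings of ICALP 2022*. arXiv:2007.07449.

Misra, V., Goyal, V. K., and Varshney, L. R. (2011). Distributed scalar quantization for computing: High-resolution analysis and extensions. *IEEE Transactions on Information Theory* **57**, 5298–5325.

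O'Donnell, R. (2014). *Analysis of Boolean Functions.* Cambridge: Cambridge University Press.

Pensia, A., Jog, V., and Loh, P.-L. (2024). Communication-constrained hypothesis testing: Optimality, robustness, and reverse data processing inequalities. *IEEE Transactions on Information Theory* **70**, 389–414.

Peres, Y. (2004). Noise stability of weighted majority. arXiv:math/0412377.

Rogozin, B. A. (1961). On the increase of dispersion of sums of independent random variables. *Theory of Probability and Its Applications* **6**, 97–99.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. *International Mathematics Research Notices* **2015**, 9594–9617.

Tibshirani, R., Saunders, M., Rosset, S., Zhu, J., and Knight, K. (2005). Sparsity and smoothness via the fused lasso. *Journal of the Royal Statistical Society, Series B* **67**, 91–108.

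Xu, Y., Yu, M., Zhao, Y.-Q., Li, Q., Wang, S., and Shao, J. (2015). Regularized outcome weighted subgroup identification for differential treatment effects. *Biometrics* **71**, 645–653.
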